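# The Price of Choosing Prompts One Batch at a Time: Local Capacity in Adaptive In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Long showed that a prompt pipeline whose transcript carries $\kappa$ nats about the data store biases a score on $k$ selected examples by at most $\sqrt{\kappa/(2k)}$, for losses in $[0,1]$. Their bound charges every nat alike. We split the capacity of an arbitrary pipeline as $\kappa=\kappa_{\rm loc}+\kappa_{\rm glob}$, where $\kappa_{\rm loc}$ is acquired about one batch of at most $B$ examples at a time, and prove the bound

$$\sqrt{\frac{\kappa_{\rm glob}}{2k}}+\frac{\sqrt{B\kappa_{\rm loc}/2}+\kappa_{\rm loc}}{k}.$$

This is their theorem when $\kappa_{\rm loc}=0$, and it improves the rate from $k^{-1/2}$ to $k^{-1}$ when $\kappa_{\rm glob}=0$. Batches may be revisited in any adaptive order and interleaved with rounds that read the whole store. We prove sub-Gaussian and high-probability versions. We then determine the worst-case bias up to universal constants for all parameter values, with exact constants in three regimes. For pipelines that read boundedly many examples of a fixed scored set per round, the worst-case bias vanishes exactly when $\kappa=o(k\log k)$, compared with $\kappa=o(k)$ in general.

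## 1 Introduction

A prompt tuned on the examples that score it looks better than it is. Li and Long [1, Thm. 4.1] measure this effect by the *context capacity* $\kappa$, the mutual information between the data store and the transcript of the tuning process. For $\sigma^2$-sub-Gaussian losses and $k$ scored examples, they prove

$$|\mathbb E\,\mathrm{gap}|\le\sqrt{2\sigma^2\kappa/k}.\tag{1}$$

They also show that (1) is optimal as a function of $\kappa$ and $k$, and they price a multi-round pipeline by inserting the sum of its per-round capacities.

Their extremal pipeline compares prompts on all $k$ examples at once. Iterative prompt optimizers often work differently: they inspect a minibatch, record a decision or an edit, and move on [2]. Such a pipeline can leak information about every example. To bias the score, however, it needs the leaks from different batches to favor the same final prompt.

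*Does information acquired one batch at a time cost as much as information acquired all at once?*

We show that it costs much less. Table 1 gives an example.

| Analysis | Information charged | Guarantee for $k/B$ nats spent in batch rounds |
|---|---|---|
| Context capacity [1, 3, 4] | transcript and store | $B^{-1/2}$ |
| Individual-sample bound [5] | transcript and each example | $B^{-1/2}$ in the worst case |
| This paper | local and global capacity | $k^{-1/2}+\dfrac{1}{B\log(e+k/B^2)}$, which is optimal |

Table 1: Orders of the guaranteed bias at one nat per batch, for losses in $[0,1]$. With $B=\sqrt k$, the rate improves from $k^{-1/4}$ to $k^{-1/2}$.

**Contributions.** First, we strengthen (1) under its own hypotheses by charging local capacity at rate $1/k$ (Theorem 4.1). Second, we obtain a high-probability certificate that can be computed from message counts (Theorem 4.3). Third, we find the worst-case price for every batch size and every pair of capacity budgets (Theorem 4.4). Fourth, we treat overlapping minibatches (Corollary 4.6).

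Section 3 defines local capacity and Section 4 states the bounds. Appendix A lists limitations, Appendix B contains the proofs, and Appendix C credits the tools.

## 2 Related work

**Information-theoretic generalization.** Inequality (1) adapts the bounds of Russo and Zou [3] and Xu and Raginsky [4] to a selected subsample. The extended version of [1] also gives a maximal-leakage certificate with the same rate. Other refinements use individual examples [5], a supersample [6, 7], or a different change of measure [8]. We keep the total capacity of [1] and use the order in which it is acquired.

**Iterative and subsampled algorithms.** Pensia, Jog and Loh [9] sum information over iterations and then apply the square-root bound. Rates inversely proportional to the sample size are known for noisy gradient methods, through their Gaussian noise and random sampling [10, 11]. Blanc [12] proves generalization for adaptive queries with few outputs, evaluated on random subsamples. Our rounds are arbitrary kernels, and the batch schedule may be public, deterministic or adversarial.

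**Distributed inference and communication.** Batch rounds form a blackboard protocol, whose transcript likelihood factors over the players [13]. This factorization underlies bounds on what a protocol learns about a population parameter [14, 15], and a logarithmic information cost in multiparty problems [16]. These are the closest ideas to ours. Here the loss function is chosen after the transcript is seen, and rounds that read the whole store destroy the factorization of the true likelihood.

## 3 Setup

We use the model of [1], on standard Borel spaces. Given side information $U=u$, the store $S=(Z_1,\dots,Z_n)$ has law $P_u^n$. A pipeline produces a transcript $T$. Together with $U$, the transcript determines a jointly measurable loss $\ell_T$ and distinct indices $i_1(T),\dots,i_k(T)$. Put

$$X_j=Z_{i_j(T)},\qquad \mathrm{gap}=\int\ell_T\,dP_U-\frac1k\sum_{j=1}^k\ell_T(X_j),\qquad \kappa=\mathrm I(T;S\mid U).$$

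We assume $\kappa<\infty$. Write the transcript in rounds as $T=(T_1,\dots,T_R)$, where $R=1$ is allowed. The history after round $r$ is $H_r=(U,T_1,\dots,T_r)$.

**Running example.** A validation set is cut into minibatches. Each round proposes an edit from the history, tests it on one minibatch, and records whether to keep it. A few other rounds compare candidates on the full set.

**Definition 3.1 (Local and global capacity).** *Fix a partition of $[k]$ into batches $J_1,\dots,J_G$ of sizes $k_g\le B$, where $1\le B\le k$. Let $Y_g=(X_j)_{j\in J_g}$, and let $Y_0$ be constant. Give each round a focus $g_r\in\{0,\dots,G\}$ that is a function of $H_{r-1}$. Define*

$$\kappa_{\rm loc}=\sum_{r=1}^R\mathrm I(T_r;Y_{g_r}\mid H_{r-1}),\qquad \kappa_{\rm glob}=\kappa-\kappa_{\rm loc}.$$

Both quantities are nonnegative, by (2) below. The definition places no restriction on the pipeline. The partition and the foci are choices made in the analysis, and $g_r\equiv0$ gives $\kappa_{\rm loc}=0$.

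**Definition 3.2 (Batch round).** *Round $r$ is a batch round if $H_{r-1}$ determines the store indices of batch $g_r$, and the law of $T_r$ given $(H_{r-1},S)$ depends only on $(H_{r-1},Y_{g_r})$.*

All the capacity of a batch round is local. If the other rounds have focus $0$, the chain rule shows that $\kappa_{\rm glob}$ is the capacity spent in those other rounds.

## 4 Main bounds

### 4.1 Expected context generalization

**Theorem 4.1 (Local–global context bound).** *The following hold for every pipeline, partition and choice of foci.*

*(i) If the losses lie in $[0,1]$, then*

$$|\mathbb E\,\mathrm{gap}|\le\sqrt{\frac{\kappa_{\rm glob}}{2k}}+\frac{\sqrt{B\kappa_{\rm loc}/2}+\kappa_{\rm loc}}{k}.$$

*(ii) If $\kappa>0$ and the centered loss of each fixed transcript is $\sigma^2$-sub-Gaussian under $P_u$, then, with $\Gamma=1+2\log(1+k/\kappa)$,*

$$|\mathbb E\,\mathrm{gap}|\le\sqrt{\frac{2\sigma^2\kappa_{\rm glob}}{k}}+\frac{\sigma}{k}\left(\sqrt{2B\kappa_{\rm loc}}+9\sqrt{\Gamma\kappa\,\kappa_{\rm loc}}\right).$$

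Taking all foci equal to $0$ recovers (1), including its constant. The best choice of foci is therefore never worse than (1).

*Proof idea.* The usual argument compares the scored examples with a population tilted by the final loss. We describe that tilt by a random perturbation of the population and reuse the same perturbation in every batch. Its description is then paid for on $B$ examples only. A reverse hypercontractive inequality shows that the randomness costs a small fraction $q$ of the local information. The remaining fraction $1-q$ cancels from the bound (Lemma B.2).

**Remark 4.2 (The role of the common loss).** Inequality (1) and the individual-sample bound remain valid if each position has its own loss function. No bound with that property can give Theorem 4.1. Indeed, let the examples be fair bits, let each batch have odd size $B$, and let $T_g$ be the majority of batch $g$. This spends $(k/B)\log2$ local nats. Scoring batch $g$ by $\mathbf 1\{z\ne T_g\}$ gives an expected gap of order $B^{-1/2}$. For a loss common to all batches, Theorem 4.1 gives $O(k^{-1/2}+B^{-1})$.

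### 4.2 High-probability transfer

**Theorem 4.3 (Certificate from message counts).** *Let the losses lie in $[0,1]$. Suppose that, given $H_{r-1}$, the message $T_r$ has at most $M_r$ possible values. Let $\mathcal L\subseteq[R]$ be a fixed set of batch rounds, and put*

$$a=\sum_{r\in\mathcal L}\log M_r,\qquad b=\sum_{r\notin\mathcal L}\log M_r.$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathrm{gap}\le\sqrt{\frac{b+\log(1/\delta)}{2k}}+\frac{\sqrt{Ba/2}+a}{k}.$$

*The statement also holds with $\mathrm{gap}$ replaced by its negative.*

The finite-menu certificate of [1] is $\sqrt{(a+b+\log(1/\delta))/(2k)}$. In the running example, take $k=10{,}000$, $B=32$, $300$ binary batch decisions, one full comparison of eight prompts, and $\delta=0.05$. That certificate is $0.103$, and Theorem 4.3 gives $0.043$.

### 4.3 Sharpness

Let $\Delta(k,B,a,b)$ be the supremum of $|\mathbb E\,\mathrm{gap}|$ over all stores, losses in $[0,1]$, and pipelines that admit batches of size at most $B$ with $\kappa_{\rm loc}\le a$ and $\kappa_{\rm glob}\le b$.

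**Theorem 4.4 (The worst-case price).** *For all $1\le B\le k$ and $a,b\ge0$, up to universal constant factors,*

$$\Delta(k,B,a,b)\asymp\min\left\{1,\ \sqrt{\frac bk}+\frac{\sqrt{Ba}}k+\frac{a}{k\log(e+a/B)}\right\}.$$

*Moreover, uniformly in the remaining parameters:*

1. *$\Delta(k,B,0,b)\sim\sqrt{b/(2k)}$ as $b/k\to0$;*
2. *$\Delta(k,B,a,0)\sim\sqrt{Ba/2}\,/k$ as $a/B\to0$;*
3. *$\Delta(k,B,a,0)\sim\min\{1,\ a/(k\log(a/B))\}$ as $a/B\to\infty$.*

*The lower bounds use fixed scored indices, and either batch rounds only or a single unrestricted round.*

Thus both square-root terms of Theorem 4.1(i) have optimal constants, and its linear term can be improved by exactly a logarithmic factor. Part 1 also removes the condition $\log k\ll\kappa$ from the exact constant in [1, Thm. 4.4], using a randomized selector and a countable library.

**Remark 4.5 (Choosing the examples afterward).** The condition on indices in Definition 3.2 matters. Take $n=2k$ and one prompt whose loss is a fair bit. Read the examples one at a time, and report each loss flipped with probability $1/2-x$. This spends $\kappa\le8kx^2$. From each of $k$ fixed pairs, keep an example with reported loss zero if there is one, and either example otherwise. The expected gap is

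$$\tfrac34x-\tfrac14x=\tfrac x2\ge\sqrt{\kappa/(32k)}.$$

Information used to choose the scored examples can therefore cost the full square-root price, even when it is read one example at a time.

### 4.4 Overlapping batches

Reshuffled minibatches do not respect a fixed partition. The next result covers them.

**Corollary 4.6 (Arbitrary minibatches).** *Let the scored indices be fixed and the losses lie in $[0,1]$. Suppose that the law of $T_r$ given $(H_{r-1},S)$ involves at most $B$ scored examples, whose indices are determined by $H_{r-1}$. Then*

$$|\mathbb E\,\mathrm{gap}|\le(B/k)^{3/4}\sqrt{2\kappa}+B\kappa/k.$$

*For fixed $B$ and $\eta>0$, the worst case over such pipelines with capacity budget $\kappa\ge k^{1/2+\eta}$ is $\Theta(\min\{1,\kappa/(k\log k)\})$. In particular, for fixed $B$ the worst-case bias tends to zero if and only if $\kappa=o(k\log k)$.*

## 5 Conclusion

The price of adaptive prompt construction depends on how its information is acquired. Global capacity has the square-root price found in [1]. Local capacity has a smaller price, and the two charges add even when the rounds are interleaved. A pipeline that logs which examples each round read can therefore certify a much longer search on the same data.

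## A Limitations

There is no worst-case gain for a single comparison on the whole scored set, where (1) is already optimal. For a round to count as a batch round, any data-dependent state it inherits must be in the transcript. The capacity of this full log can exceed that of the final prompt alone. We do not claim that the last term of Theorem 4.1(ii), or the dependence on $B$ in Corollary 4.6, is optimal. We report no experiments.

## B Proofs

### B.1 Conventions and auxiliary inequalities

Fix $U=u$, and write $P=P_u$ and $Pf=\int f\,dP$. Each expectation bound is first proved in a form that is affine in the capacities. It can then be averaged over $U$ before its free parameters are optimized.

In B.1–B.4, the joint law of $(S,T)$ may be arbitrary, with

$$\kappa:=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(S\mid T)\,\|\,P^n\big)<\infty.$$

This equals $\mathrm I(T;S)$ when $S\sim P^n$. The extra generality is used in B.5.

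We use three standard facts [17]:

- The variational inequality: $QF\le\mathrm{KL}(Q\|Q_0)+\log Q_0e^F$.
- Superadditivity: relative entropy to a product law is at least the sum of the marginal relative entropies.
- Hoeffding's lemma: $\log Pe^{\mu(\ell-P\ell)}\le\mu^2/8$ for $\ell\in[0,1]$.

Let $\nu_g=\mathrm{Law}(Y_g\mid T)$. Given $T$, the batches occupy fixed disjoint coordinates of $S$. The chain rule and superadditivity give

$$\kappa_{\rm loc}\le\sum_g\mathrm I(T;Y_g)\le\mathbb E\sum_g\mathrm{KL}(\nu_g\|P^{k_g})\le\kappa.\tag{2}$$

For laws $P'_t$ with $\log(dP'_t/dP)$ bounded below, the variational inequality given $T$ yields

$$\mathbb E\sum_j\log\frac{dP'_T}{dP}(X_j)\le\kappa.\tag{3}$$

Throughout, $q\in(0,1)$, $p=1-q$, and $h(x)=(px+q-x^p)/(pq)$ for $x\ge0$. Then $h(1)=h'(1)=0$ and

$$h'(x)=\frac{1-x^{-q}}q,\qquad h''(x)=x^{-1-q},\qquad x-1-q\,h(x)=\frac{x^p-1}{p}.\tag{4}$$

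### B.2 A transfer lemma with shared noise

**Definition B.1.** *A noise model consists of a probability space $(\Omega,\pi_0)$ and a kernel $\omega\mapsto P_\omega$ with $P_\omega\ge\eta P$ for some $\eta>0$. A law $P'$ is $(q,c)$-reachable if some law $\pi$ on $\Omega$ satisfies $\mathrm{KL}(\pi\|\pi_0)\le c$ and*

$$\int\log P_\omega f\,d\pi(\omega)\ge\frac1p\log P'f^p\tag{5}$$

*for all measurable $f$ with values in $[0,\infty]$ and $Pf>0$.*

Inequality (5) is automatic if $Pf=\infty$, and it is invariant under scaling $f$.

**Lemma B.2 (Shared-noise transfer).** *Suppose that $|\log(dP'_t/dP)|$ is uniformly bounded. Suppose also that every $P'_t$ is $(q,c)$-reachable in one noise model, by a law $\pi_t$ measurable in $t$. Then*

$$\mathbb E\sum_j\log\frac{dP'_T}{dP}(X_j)\le\kappa_{\rm glob}+q\kappa_{\rm loc}+pBc.$$

*Proof.* **Tensorization.** For $f\ge0$ on $m$ coordinates with $P^mf>0$, we have

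$$\int\log\big[(P_{\omega_1}\otimes\cdots\otimes P_{\omega_m})f\big]\,d\pi^m\ge\frac1p\log (P')^mf^p.\tag{6}$$

To see this, fix $\omega_2,\dots,\omega_m$ and let $Q=P_{\omega_2}\otimes\cdots\otimes P_{\omega_m}$. By (5), the integral over $\omega_1$ is at least

$$\log\Big\|\int f(\cdot,z)\,Q(dz)\Big\|_{L^p(P')}\ge\log\int\|f(\cdot,z)\|_{L^p(P')}\,Q(dz).$$

The inequality is the reverse Minkowski inequality for $0<p<1$. Induction on $m$ gives (6).

**A factorized likelihood.** Let $\rho_r(H_{r-1},y,\cdot)$ be the density of $\mathrm{Law}(T_r\mid H_{r-1},Y_{g_r}=y)$ with respect to $\mathrm{Law}(T_r\mid H_{r-1})$. By (2), it exists for almost every pair $(H_{r-1},y)$. Set $\rho_r=1$ on the exceptional pairs and when $g_r=0$. It then integrates to one for every history and every $y$. Define the $T$-dependent functions

$$\Lambda_g(y)=\prod_{r:g_r=g}\rho_r(H_{r-1},y,T_r).$$

Each $\log\Lambda_g(Y_g)$ is integrable, and

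$$\mathbb E\sum_g\log\Lambda_g(Y_g)=\kappa_{\rm loc}.\tag{7}$$

For fixed $y_1,\dots,y_G$, integrating out $T_R,\dots,T_1$ in turn gives $\mathbb E\prod_g\Lambda_g(y_g)=1$. This step uses that $g_r$ is determined by $H_{r-1}$.

**Sharing the noise.** For $\boldsymbol\omega\in\Omega^B$, put

$$V_g(\boldsymbol\omega)=(P_{\omega_1}\otimes\cdots\otimes P_{\omega_{k_g}})\Lambda_g.$$

By Tonelli's theorem, $\mathbb E\prod_gV_g(\boldsymbol\omega)=1$ for every fixed $\boldsymbol\omega$. Now draw $\boldsymbol\omega\sim\pi_T^B$ given $T$. The law of $(T,\boldsymbol\omega)$ has relative entropy at most $Bc$ with respect to $\mathrm{Law}(T)\otimes\pi_0^B$. Hence

$$\mathbb E\sum_g\log V_g(\boldsymbol\omega)\le Bc.\tag{8}$$

These expectations are well defined, because $\log V_g$ is at least the integrable quantity $k_g\log\eta+\nu_g\log\Lambda_g-\mathrm{KL}(\nu_g\|P^{k_g})$.

In the other direction, (6) and the variational inequality give

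$$\mathbb E[\log V_g(\boldsymbol\omega)\mid T]\ge\frac1p\log(P'_T)^{k_g}\Lambda_g^p\ge\nu_g\log\Lambda_g-\frac1p\mathrm{KL}\big(\nu_g\|(P'_T)^{k_g}\big).$$

Sum over $g$ and take expectations. By (2), (7) and (8),

$$Bc\ge\kappa_{\rm loc}-\frac1p\Big(\kappa-\mathbb E\sum_j\log\frac{dP'_T}{dP}(X_j)\Big).$$

Since $\kappa-p\kappa_{\rm loc}=\kappa_{\rm glob}+q\kappa_{\rm loc}$, the lemma follows. ∎

### B.3 Two noise models

For $\alpha,\varepsilon\in(0,1)$, the *one-point model* on the data space $\mathcal Z$ is

$$\Omega=\mathcal Z\sqcup\{*\},\qquad P_*=P,\qquad P_z=(1-\alpha)P+\alpha\delta_z,\qquad\pi_0=\varepsilon P+(1-\varepsilon)\delta_*.$$

**Lemma B.3 (One point).** *Let $0<m<q<1$. There is a one-point model, depending only on $P,m,q$, in which every law $P'=(1+\varphi)P$ with $e^{-m}\le1+\varphi\le e^m$ is $(q,c)$-reachable with*

$$c=\frac{P\varphi^2}{2(q-m)\cosh m}.$$

*Proof.* Set

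$$\alpha=\frac{1+q}2,\qquad\varepsilon=\frac{q-\frac p2(e^m-1)}{\alpha^2},\qquad w=\varepsilon+\frac\varphi\alpha.$$

The lower bound on $\varphi$ gives

$$\alpha^2w\ge q\cosh m-\sinh m\ge(q-m)\cosh m>0.$$

The upper bound on $\varphi$, together with $\alpha-q=p/2$, gives $\alpha^2w\le q(1+\varphi)$. Also $Pw=\varepsilon\le q/\alpha^2<1$. Thus $\pi=wP+(1-\varepsilon)\delta_*$ is a probability law. Taylor's theorem yields

$$\mathrm{KL}(\pi\|\pi_0)=P\big[w\log(w/\varepsilon)-w+\varepsilon\big]\le\frac{P(w-\varepsilon)^2}{2\inf w}\le c.$$

For $x\ge0$ we have

$$\alpha(x-1)-\log(1-\alpha+\alpha x)\le\alpha^2h(x).$$

Both sides and their first derivatives vanish at $x=1$. Their second derivatives are ordered because $1-\alpha+\alpha x\ge x^\alpha$ and $2\alpha=1+q$.

Normalize $Pf=1$. Then $P[\alpha w(f-1)]=P'(f-1)$, so

$$\int\log P_\omega f\,d\pi=P\big[w\log(1-\alpha+\alpha f)\big]\ge P'(f-1)-P[\alpha^2w\,h(f)]\ge P'[f-1-q\,h(f)].$$

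By (4), the last expression equals $(P'f^p-1)/p$, which is at least $p^{-1}\log P'f^p$. ∎

**Lemma B.4 (Many points).** *Let $\mu>0$, $\alpha\in(0,1)$, $K\ge e^\mu$ and $N\in\mathbb N$. Assume that $\varepsilon:=(e^\mu-1)/\alpha<1$ and*

$$\frac{e^{3\mu}(e^\mu-1)}{(1-\alpha)^2}\left[\frac q{1-K^{-q}}+\frac{4\alpha K^{1+q}}N\right]\le q.\tag{9}$$

*Then, in a single noise model, every law $P'\propto e^{\mu\ell}P$ with $\ell\in[0,1]$ is $(q,c)$-reachable with $c=-N\log(1-\varepsilon)$.*

*Proof.* Take $N$ independent copies of the one-point model, with kernel $N^{-1}\sum_iP_{\omega_i}$. Put

$$w=\frac{e^{\mu\ell}-1}{\alpha\,Pe^{\mu\ell}}\in[0,\varepsilon],\qquad\pi=wP+(1-Pw)\delta_*.$$

Then $\int P_\omega\,d\pi=P'$ and $d\pi/d\pi_0\le1/(1-\varepsilon)$. So $\pi^N$ has the required relative entropy.

Normalize $P'f=1$, so that $e^{-\mu}\le Pf\le e^\mu$. For $\omega\sim\pi$, define

$$V=\begin{cases}Pf,&\omega=*,\\(1-\alpha)Pf+\alpha\min\{f(z),K\},&\omega=z.\end{cases}$$

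Then $v_0\le V\le P_\omega f$, where $v_0=(1-\alpha)e^{-\mu}$. By (4) and convexity,

$$(x-K)_+\le\frac{h(x)}{h'(K)},\qquad(\min\{x,K\}-1)^2\le2K^{1+q}h(x).$$

Together with $h(Pf)\le Ph(f)$, these give

$$1-\mathbb EV\le\frac{\alpha\varepsilon}{h'(K)}Ph(f),\qquad\operatorname{Var}V\le\alpha^2\varepsilon\,P(\min\{f,K\}-Pf)^2\le8\alpha^2\varepsilon K^{1+q}Ph(f).$$

Let $\bar V$ be the average of $N$ independent copies of $V$. Taylor's theorem on $[v_0,\infty)$ gives

$$\mathbb E\log\bar V\ge\log\mathbb EV-\frac{\operatorname{Var}V}{2Nv_0^2}\ge-\frac{\alpha\varepsilon}{v_0^2}\left[\frac1{h'(K)}+\frac{4\alpha K^{1+q}}N\right]Ph(f).$$

Since $Ph(f)\le e^\mu P'h(f)$, condition (9) bounds this below by $-qP'h(f)$. By (4), that equals $(P'f^p-1)/p\ge p^{-1}\log P'f^p$. This proves (5). ∎

### B.4 Proof of Theorem 4.1

**(i)** Let $\mathcal E=\mathbb E\sum_j(\ell_T(X_j)-P\ell_T)$. Replacing $\ell$ by $1-\ell$ changes its sign, so an upper bound on $\mathcal E$ suffices. Take $P'_t\propto e^{\mu\ell_t}P$. If these laws are $(q,c)$-reachable, Lemma B.2 and Hoeffding's lemma give

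$$\mathcal E\le\frac{\kappa_{\rm glob}}\mu+\frac{k\mu}8+\frac{q\kappa_{\rm loc}+Bc}\mu.\tag{10}$$

Let $\mu>0$ and $\lambda>1$, and first suppose that $q=\lambda\mu<1$. A variable $W\in[1,e^\mu]$ satisfies

$$\frac{\operatorname{Var}W}{(\mathbb EW)^2}\le\frac{(e^\mu-\mathbb EW)(\mathbb EW-1)}{(\mathbb EW)^2}\le\sinh^2(\mu/2).$$

Apply this to $W=e^{\mu\ell_t}$, and use Lemma B.3 with $m=\mu$. Since $\sinh^2(\mu/2)/\cosh\mu\le\tanh^2(\mu/2)\le\mu^2/4$, we may take $c=\mu/(8(\lambda-1))$. Hence

$$\mathcal E\le\Big(\frac{\kappa_{\rm glob}}\mu+\frac{k\mu}8\Big)+\Big(\lambda\kappa_{\rm loc}+\frac B{8(\lambda-1)}\Big).$$

If $\lambda\mu\ge1$, the same inequality follows from (3). We may therefore optimize the two brackets separately. Their infima are $\sqrt{k\kappa_{\rm glob}/2}$ and $\kappa_{\rm loc}+\sqrt{B\kappa_{\rm loc}/2}$.

**(ii)** Scale to $\sigma=1$, and let $f_t=\pm(\ell_t-P\ell_t)$ with one fixed sign. Let $\bar f_t$ be $f_t$ clipped to $[-y,y]$, where $y>0$. We have $e^{\mu\bar f_t}\le e^{\mu f_t}+\mu(-f_t-y)_+$. The sub-Gaussian tail bound therefore gives

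$$\log Pe^{\mu\bar f_t}\le\mu^2/2+\mu e^{-y^2/2}/y.$$

Take $P'_t\propto e^{\mu\bar f_t}P$, $m=2\mu y$, $\lambda>4y$ and $q=\lambda\mu$. Since $\operatorname{Var}_P(\bar f_t)\le1$, the function $\varphi$ of Lemma B.3 satisfies $P\varphi^2\le\mu^2e^{2m}$. If $q<1$, then $pe^{2m}\le(1-q)e^q\le1$, so $pc\le\mu/(2(\lambda-4y))$. Lemma B.2, or (3) when $q\ge1$, gives

$$\mathbb E\sum_j\bar f_T(X_j)\le\frac{\kappa_{\rm glob}}\mu+\frac{k\mu}2+\lambda\kappa_{\rm loc}+\frac B{2(\lambda-4y)}+\frac{ke^{-y^2/2}}y.$$

For the remainder, $P(f_t>y+s)\le e^{-y^2/2-ys}$ for $s\ge0$. Integration gives $Pe^{(y/2)(f_t-y)_+}\le1+e^{-y^2/2}$. By (3),

$$\mathbb E\sum_j(f_T(X_j)-y)_+\le\frac{2(\kappa+ke^{-y^2/2})}y.$$

Add the two bounds and optimize over $\mu$ and $\lambda$:

$$k\,|\mathbb E\,\mathrm{gap}|\le\sqrt{2k\kappa_{\rm glob}}+\sqrt{2B\kappa_{\rm loc}}+4y\kappa_{\rm loc}+\frac{2\kappa+3ke^{-y^2/2}}y.$$

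If $\kappa_{\rm loc}=0$, let $y\to\infty$. Otherwise take $y^2=\Gamma\kappa/\kappa_{\rm loc}\ge\Gamma$. Then $ke^{-y^2/2}\le\kappa$, and the last two terms total at most $9\sqrt{\Gamma\kappa\,\kappa_{\rm loc}}$. ∎

### B.5 Proof of Theorem 4.3

Fix $u$, and give focus $0$ to the rounds outside $\mathcal L$. Let $\tau$ be the claimed bound. Suppose that $E=\{\mathrm{gap}>\tau\}$ has probability greater than $\delta$, and let $Q=\mathbb P(\cdot\mid E)$. We apply Theorem 4.1(i) to $Q$, as B.1 permits.

The local capacity under $Q$ is at most $a$. By the chain rule, the global capacity is

$$\mathrm{KL}(Q_S\|P^n)+\sum_{r\in\mathcal L}\mathrm I_Q(T_r;S\mid H_{r-1},Y_{g_r})+\sum_{r\notin\mathcal L}\mathrm I_Q(T_r;S\mid H_{r-1}).$$

The last sum is at most $b$. For $r\in\mathcal L$, the original kernel $\mathbb P_{T_r\mid H_{r-1},S}$ depends only on $(H_{r-1},Y_{g_r})$. Hence

$$\mathrm I_Q(T_r;S\mid H_{r-1},Y_{g_r})\le\mathbb E_Q\,\mathrm{KL}\big(Q_{T_r\mid H_{r-1},S}\,\|\,\mathbb P_{T_r\mid H_{r-1},S}\big).$$

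By the chain rule for relative entropy, the first two terms of the global capacity total at most $\mathrm{KL}(Q\|\mathbb P)\le\log(1/\delta)$. Theorem 4.1(i) now gives $\mathbb E_Q\,\mathrm{gap}\le\tau$. This contradicts $Q(\mathrm{gap}>\tau)=1$. The other sign is identical. ∎

### B.6 Proof of Theorem 4.4

Write $x=a/B$.

**Upper bounds.** Always $\Delta\le1$, so we may assume $b\le k$. Theorem 4.1(i) gives the upper bounds in parts 1 and 2. It also gives the general upper bound when $x\le e^4$.

For $x>e^4$, put $s=\frac14\log x>1$. For $0<\mu\le1/25$, use Lemma B.4 with

$$\alpha=\tfrac12,\qquad K=e^s,\qquad N=\lceil e^{3s}\rceil,\qquad q=15\mu/s.$$

The prefactor in (9) is at most $5\mu$. Since $qs\le1$, the bracket is at most $2/s+2e^{-s}\le3/s$. So (9) holds, and $c\le3\mu N\le6\mu e^{3s}$. By (10),

$$\mathcal E\le\frac b\mu+\frac{k\mu}8+\frac{15a}s+6Bx^{3/4}.$$

Take $\mu=\min\{\sqrt{b/k},1/25\}$, or let $\mu\to0$ if $b=0$. The right side is $O(\sqrt{kb}+a/\log x)$, as required.

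For part 3, let $b=0$, and fix $\alpha\in(0,1)$, $K>1$ and

$$\lambda>(1-\alpha)^{-2}\big(1/\log K+4\alpha K\big).$$

With $N=1$ and $q=\lambda\mu$, the hypotheses of Lemma B.4 hold for all small $\mu$. Letting $\mu\to0$ in (10) gives $\mathcal E\le\lambda a+B/\alpha$. Choose $\alpha=(\log x)^2/x$ and $K=x/(\log x)^4$, and let $\lambda$ decrease to its lower limit. As $x\to\infty$, this gives $\mathcal E\le(1+o(1))\,a/\log x$.

**A selection round.** Let each example be an infinite sequence of independent Bernoulli$(\theta)$ bits. On $m$ examples, the columns $C_1,C_2,\ldots\in\{0,1\}^m$ are independent with law $Q_0=\mathrm{Ber}(\theta)^m$. Fix a law $Q_1$ with density $L$ relative to $Q_0$, and a number $M>\max L\ge1$. Scan the columns, accepting column $i$ with probability $L(C_i)/M$. Output the first accepted index $T$.

Given $T$, the columns are independent. Column $T$ has law $Q_1$, later columns have law $Q_0$, and earlier ones have density $(M-L)/(M-1)$. Since $\mathbb E(T-1)=M-1$ and $\mathrm{KL}\le\chi^2$, the round spends at most

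$$\mathrm{KL}(Q_1\|Q_0)+\frac{\operatorname{Var}_{Q_0}L}{M-1}$$

nats. Taking $M$ large, any budget strictly above $\mathrm{KL}(Q_1\|Q_0)$ suffices.

**The square-root terms.** Fix the scored indices, and let all batches but possibly the last have size $B$. Take $\theta=1/2$, $Q_1=\mathrm{Ber}(1/2-d)^m$ and $\ell_T(z)=z_T$. By [1, Lemma D.15],

$$\mathrm{KL}(Q_1\|Q_0)\le\frac{2md^2}{1-4d^2}.$$

Unread examples contribute zero in expectation, so the expected gap is $md/k$. Use either all $k$ examples with focus $0$, or a single batch. This gives

$$\Delta\ge\sqrt{\frac b{2k+4b}},\qquad\Delta\ge\frac Bk\sqrt{\frac a{2B+4a}}.\tag{11}$$

Parts 1 and 2 follow.

**The logarithmic term.** Let $x\ge e^2$, $\theta=1/x$ and $D=\lceil x/\log x\rceil-1$. Give each example $D$ independent sequences of bits $(z_{r,i})_{i\ge1}$. For $r\le\min\{D,G\}$, run the selection round on sequence $r$ of batch $r$, with $Q_1$ the point mass at the all-ones column. Since $DB\log x<a$, these batch rounds fit within the budget.

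Let $\ell_T(z)=0$ if $z_{r,T_r}=1$ for some such $r$, and $\ell_T(z)=1$ otherwise. The risk is at least $1-D/x\ge1-1/\log x$, while every example that was read has loss zero. Hence

$$\Delta\ge\Big(1-\frac1{\log x}\Big)\min\Big\{1,\frac{DB}k\Big\}.\tag{12}$$

This proves the lower bound in part 3.

For the general lower bound, the first inequality of (11) covers the global term. The second covers both local terms when $x\le e^2$. When $x\ge e^2$, we have $\sqrt x\le x/\log x\le2D$, so (12) covers both. ∎

### B.7 Proof of Corollary 4.6

Let $A_r$ be the set of scored indices read in round $r$. Draw a uniformly random $m$-element subset $F$ of the scored indices, independently of everything else. Treat $(U,F,Z_{F^c})$ as side information and $Z_F$ as the store, and score on $Z_F$. Averaging over $F$ leaves the expected gap unchanged.

Use singleton batches. If $|A_r\cap F|=1$, focus on that element; the round is then a batch round. Otherwise use focus $0$.

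For each fixed $F$ and each value of $H_{r-1}$, the chain rule bounds the information that $T_r$ carries about $Z_F$ given $Z_{F^c}$ by the information it carries about $S$. The former is zero if $A_r\cap F=\emptyset$. Given the history,

$$\mathbb P(A_r\cap F\ne\emptyset)\le\frac{mB}k,\qquad\mathbb P(|A_r\cap F|\ge2)\le\frac{m^2B^2}{2k^2}.$$

Therefore

$$|\mathbb E\,\mathrm{gap}|\le\Delta\Big(m,\ 1,\ \frac{mB\kappa}k,\ \frac{m^2B^2\kappa}{2k^2}\Big).\tag{13}$$

By Theorem 4.1(i), this is at most

$$\frac{B\sqrt{m\kappa}}{2k}+\sqrt{\frac{B\kappa}{2mk}}+\frac{B\kappa}k.$$

Taking $m=\lceil\sqrt{k/B}\,\rceil$ proves the first claim.

Now fix $B$ and let $\kappa\ge k^{1/2+\eta}$. With the same $m$, the local budget in (13) is at least $k^\eta$. Theorem 4.4 bounds (13) by

$$O\big(k^{-3/4}\sqrt\kappa+\kappa/(k\log k)\big)=O\big(\kappa/(k\log k)\big).$$

Construction (12) with singleton batches gives the matching lower bound, up to truncation at $1$. The last claim follows because the worst case is monotone in the budget. ∎

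## C Scope and Relation to Existing Bounds

**Provenance of each result.** The model and inequality (1) are due to Li and Long [1], building on [3, 4]. The factorization in Lemma B.2 is the rectangle property of communication protocols [13], applied to an auxiliary protocol that sees only the focused batches. Step (8) is a PAC-Bayesian change of measure [21].

Reverse hypercontractivity and its tensorization are due to Borell [18]. Mossel, Oleszkiewicz and Sen [19] proved versions that hold for every underlying distribution. Liu, van Handel and Verdú [20] combined such inequalities with the variational formula to obtain information-theoretic converses.

Conditioning on the bad event in B.5 is Marton's argument [22]. Rejection sampling as a way to realize an information cost is standard; see [23]. The loss behind (12) is a membership filter in the spirit of Bloom [24].

**What is new.** To our knowledge, the new ingredients are the split of context capacity in Definition 3.1, the use of one population perturbation across all batches, and the noise models of Lemmas B.3 and B.4. They yield the additive bounds of Theorems 4.1 and 4.3 and the characterization in Theorem 4.4.
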